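\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmin}{\underline{c}}
\newcommand{\cmax}{\overline{c}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Asymptotic analysis of the matrix equation $X-\sum\limits_{i=1}^{m}A_i^*X^{p_i}A_i=Q$ as $p_i\to1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the positive definite solution of $X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q$, where $p_i=1-c_i\eps$ and the data $A_i$, $Q>0$, $c_i>0$ are fixed. The growth of $X$ as $\eps\to0^+$ is studied. It is proved that $\eps\log X$ converges to an explicit matrix $H\ge0$, and that the eigenvalues of $X$ have the form $e^{h_j/\eps}\delta^{-\nu_j+o(1)}$, where the $h_j$ are the eigenvalues of $H$ and $\delta=\eps\log(1/\eps)$. The exponent $\nu_j$ is an integer if $h_j=0$. For $m=1$ all the exponents are integers, and $X$ is found up to a bounded factor from the Jordan decomposition of $A_1$. For $m=2$ every real number occurs as an exponent in a suitable dimension, and the exponents can vary continuously with the coefficients even for commuting $3\times3$ matrices. Exactly solvable examples are given.
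\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this paper is the nonlinear matrix equation
\begin{equation}\label{eq1}
X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q,\qquad 0<p_i<1,
\end{equation}
in which $A_1,\dots,A_m$ are complex matrices of order $n$ and $Q$ is positive definite. Its connection with the factorization of block matrices from discretized elliptic problems is described in \cite{Li}.

Duan et al.\ \cite{DLT} showed that Eq.~(\ref{eq1}) has exactly one positive definite solution, whatever the $A_i$ are, and Lim \cite{Lim} obtained this from a contraction principle. Perturbation bounds for $m=1$ appear in \cite{BKP,JG}. Li \cite{Li} studied perturbation bounds, backward errors and condition numbers for general $m$. In these works the powers $p_i$ are held fixed.

When every $p_i$ equals $1$, the equation is linear. It then has a positive definite solution only if the map $\Phi_0(Y)=\sum_iA_i^*YA_i$ has spectral radius less than $1$. For all other coefficients the solution of Eq.~(\ref{eq1}) must therefore tend to infinity as the $p_i$ tend to $1$. How does it do so? We have not found this question in the literature. To study it, we fix $A_i$, $Q$ and positive numbers $c_i$, and put
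\[
p_i=1-c_i\eps,\qquad \delta=\eps\log(1/\eps),\qquad \eps\to0^+.
\]
We show that $\eps\log X=H+O(\delta)$ for an explicit matrix $H$ with eigenvalues $h_j\ge0$, and that
\begin{equation}\label{eq2}
\lambda_j(X)=e^{h_j/\eps}\,\delta^{-\nu_j+o(1)},\qquad j=1,\dots,n,
\end{equation}
for some real numbers $\nu_j$. If $h_j=0$, then $\nu_j$ is an integer which can be read from a linear equation. If $m=1$, the $\nu_j$ are integers given by the Jordan form of $A_1$. This pattern breaks down for $m=2$. For instance, if $p_1=p_2=1-\eps$, $L$ is the nilpotent Jordan block of order $3$, $a\ge0$, and
\[
A_1=2(I+aL^2),\qquad A_2=2L,
\]
then $\|X\|$ has the exact order $4^{1/\eps}\delta^{-1-1/\sqrt{1+2a^2}}$. The spectra of $A_1$, $A_2$ and the algebra they generate do not depend on $a$, but the exponent does.

Three lines of earlier work are close to ours. First, for equal $p_i$ the solution is a discounted fixed point of $Y\mapsto Q+\Phi_0(Y)$. Gaubert and Vigeral \cite{GV} used such points to characterize the escape rate of a nonexpansive map. That rate is a single number, which corresponds to the largest eigenvalue of $H$. Second, Nayak \cite{Nay} found the limit of $((A^k)^*A^k)^{1/2k}$ for one matrix $A$, and our definition of $H$ is modelled on his. Third, Haiden et al.\ \cite{HKKP} found power laws and iterated logarithms for a gradient flow of Hermitian metrics on quiver representations. As they do, we combine approximate solutions with a comparison principle. Their exponents depend only on the lattice of subrepresentations and on prescribed masses, so the dependence on $a$ above has no counterpart there.

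Section 2 collects the lemmas that we need. Section 3 constructs $H$, proves (\ref{eq2}), and finds the leading term of $X$ for irreducible coefficients with $\rho(\Phi_0)>1$. Section 4 deals with the eigenvalues for which $h_j=0$. Section 5 computes the exponents for $m=1$ and for a family with $m=2$. Examples follow in Section 6. For general reducible coefficients with $m\ge2$ and $h_j>0$, we prove that $\nu_j$ exists but give no formula for it.

We write $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, $e_j$ for the standard basis vectors, and $[Y,Z]=YZ-ZY$. Hermitian matrices carry the L\"owner order, and their eigenvalues are numbered so that $\lambda_1\le\dots\le\lambda_n$. The Thompson distance $d_T(Y,Z)$ of $Y,Z>0$ is the least $\eta\ge0$ with $e^{-\eta}Z\le Y\le e^{\eta}Z$. For matrices or numbers depending on $\eps$, $Y\asymp Z$ means that $d_T(Y,Z)=O(1)$. The letters $C,K$ denote positive constants independent of $\eps$, which may change from line to line, and $\eps$ is always sufficiently small. Finally, $\cmin=\min_ic_i$, $\cmax=\max_ic_i$,
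\[
F(Y)=Q+\sum_{i=1}^mA_i^*Y^{p_i}A_i,
\]
and $X$ is the unique positive definite fixed point of $F$.

\section{Preliminaries}
\begin{lemma}\label{lem1}
Let $0<p<1$.
\begin{enumerate}
\item[(i)] \cite{Zhan}. If $Y\ge Z>0$, then $Y^p\ge Z^p$ and $\log Y\ge\log Z$.
\item[(ii)] \cite{Han}. If $Y>0$ and $\|T\|\le1$, then $T^*Y^pT\le(T^*YT)^p$.
\end{enumerate}
\end{lemma}

The next lemma is a one-sided form of the contraction estimate in \cite{Lim}.

\begin{lemma}\label{lem2}
Let $Y>0$ and $\eta\ge0$. If $F(Y)\le e^{\eta}Y$, then $X\le e^{\eta/(\cmin\eps)}Y$. If $F(Y)\ge e^{-\eta}Y$, then $X\ge e^{-\eta/(\cmin\eps)}Y$. Hence
\[
d_T(X,Y)\le\frac{d_T(F(Y),Y)}{\cmin\,\eps}.
\]
\end{lemma}
\begin{proof}
Let $t$ be the least number $\ge1$ with $X\le tY$. By Lemma \ref{lem1}(i),
\[
X=F(X)\le t^{1-\cmin\eps}F(Y)\le t^{1-\cmin\eps}e^{\eta}Y.
\]
Thus $t=1$ or $t\le t^{1-\cmin\eps}e^\eta$, and in both cases $t\le e^{\eta/(\cmin\eps)}$. For the second assertion, take the least $t\ge1$ with $Y\le tX$ and use $Y\le e^\eta F(Y)\le e^\eta t^{1-\cmin\eps}X$.
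\end{proof}

\begin{lemma}\label{lem3}
Let $T$ be invertible and $\kappa=\max\{\|T\|,\|T^{-1}\|\}$.
\begin{enumerate}
\item[(i)] $d_T\bigl((T^*YT)^p,\,T^*Y^pT\bigr)\le2(1-p)\log\kappa$ for $Y>0$ and $0<p<1$.
\item[(ii)] If $T$ and $Q'>0$ are fixed, and $X'$ solves Eq.~(\ref{eq1}) with the data $T^{-1}A_iT$ and $Q'$, then $X'\asymp T^*XT$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Lemma \ref{lem1}(ii) to the pair $T/\kappa$, $Y$ and to the pair $T^{-1}/\kappa$, $T^*YT$.

For (ii), first let $Q'=T^*QT$. By (i), the map $F$ of the new equation moves $T^*XT$ by $O(\eps)$ in the distance $d_T$, so Lemma \ref{lem2} applies. It remains to change the right-hand side while keeping the coefficients. If $Q'\le tQ$ with $t\ge1$, then $Q'+\sum_iA_i^*(tX)^{p_i}A_i\le tX$, so the solution for $Q'$ is at most $tX$. The reverse bound is symmetric.
\end{proof}

Let $\Psi(Y)=\sum_iB_i^*YB_i$. A subspace $W$ is called invariant if $B_iW\subseteq W$ for all $i$, and then $\Psi|_W$ denotes the map built from the restrictions of the $B_i$ to $W$. Note that $(\Psi|_W)^k(I)$ is the compression of $\Psi^k(I)$ to $W$. The following facts are standard, and short proofs are included.

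\begin{lemma}\label{lem4}
\begin{enumerate}
\item[(i)] $\rho(\Psi)=\lim_k\|\Psi^k(I)\|^{1/k}$.
\item[(ii)] If the $B_i$ are block upper triangular, then $\rho(\Psi)$ is the largest of the spectral radii of the maps built from the diagonal blocks.
\item[(iii)] If $\rho(\Psi|_W)>1$ for every invariant $W\ne0$, then $\Psi(G)\ge G$ for some $G>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Gelfand's formula, because $\pm\Psi^k(Y)\le\|Y\|\Psi^k(I)$ for Hermitian $Y$. In (ii), a diagonal similarity makes the off-diagonal blocks arbitrarily small without changing the spectrum of $\Psi$. By continuity we may delete these blocks, and then (i) applies.

If (iii) fails, the convex cone $\{\Psi(G)-G:G>0\}$ can be separated from the positive definite cone. This gives a nonzero $P\ge0$ with $\sum_iB_iPB_i^*\le P$. The range $W$ of $P$ is invariant, and $\tr(P\Psi^k(I))\le\tr P$ for all $k$. Hence $\rho(\Psi|_W)\le1$, a contradiction.
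\end{proof}

\section{Growth rates of the solution of Eq.~(\ref{eq1})}
In this section we construct $H$ and prove (\ref{eq2}). For $s\ge0$ define
\[
\Phi_s(Y)=\sum_{i=1}^me^{-sc_i}A_i^*YA_i,\qquad
V_s=\Bigl\{v\in\mathbb C^n:\ \limsup_{k\to\infty}\bigl(v^*\Phi_s^k(I)v\bigr)^{1/k}\le1\Bigr\}.
\]
The set $V_s$ is a subspace, since $(v^*\Phi_s^k(I)v)^{1/2}$ is a seminorm in $v$. It is invariant, since $e^{-sc_i}A_i^*\Phi_s^k(I)A_i\le\Phi_s^{k+1}(I)$. By Lemma \ref{lem4}(i) it is the largest invariant subspace $W$ with $\rho(\Phi_s|_W)\le1$. For $s<s'$ we have
\[
e^{k\cmin(s'-s)}\Phi_{s'}^k(I)\le\Phi_s^k(I)\le e^{k\cmax(s'-s)}\Phi_{s'}^k(I).
\]
Therefore $V_s$ increases with $s$, is continuous from the right, and equals $\mathbb C^n$ for large $s$. Let $s_0=0$, and let $s_1<\dots<s_r$ be the positive points at which $V_s$ jumps. Put
\[
W_0=V_0,\qquad W_l=V_{s_l}\ominus V_{s_{l-1}}\quad(1\le l\le r),\qquad
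H=\bigoplus_{l=0}^r s_lI_{W_l}.
\]
If $W_0=0$, the index $l=0$ is omitted. If $\rho(\Phi_0)\le1$, then $H=0$. Otherwise $s_r$ is the unique root of $\rho(\Phi_s)=1$.

The $A_i$ are block upper triangular with respect to $\bigoplus_lW_l$. Let $A_{i,l}$ and $Q_l$ be the diagonal blocks of $A_i$ and $Q$. Let $F_l$, $\Phi_{s,l}$ and $X_l$ be the two maps and the solution that belong to these blocks.

\begin{lemma}\label{lem5}
Suppose that $s\ge0$ and $\rho(\Phi_s)\le1$, and let $R_s(t)=\sum_{k\ge0}(1+t)^{-k}\Phi_s^k(I)$ for $t>0$. Then
\[
X\le Ce^{s/\eps}R_s(\cmin\,\delta)\le\eps^{-K}e^{s/\eps}I.
\]
\end{lemma}
\begin{proof}
Concavity gives $x^p\le p\tau^{p-1}x+(1-p)\tau^p$ for $x,\tau>0$. With $\tau=e^{s/\eps}/\eps$ this yields
\[
X^{p_i}\le e^{-sc_i}e^{-c_i\delta}X+c_ie^{s/\eps}I.
\]
Hence $X\le Ce^{s/\eps}I+(1+\cmin\delta)^{-1}\Phi_s(X)$, and iteration proves the first inequality.

Let $\chi(t)=\det((1+t)\,\mathrm{id}-\Phi_s)$. By Cramer's rule, the entries of $\chi(t)R_s(t)$ are polynomials of degree at most $n^2$. Since $|\chi(t)|\ge t^{n^2}$ and $\delta\ge\eps$, the second inequality follows.
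\end{proof}

\begin{theorem}\label{thm1}
There are $K,\gamma>0$ such that, for all small $\eps$,
\begin{equation}\label{eq3}
\eps^{K}e^{H/\eps}\le X\le\eps^{-K}e^{H/\eps},\qquad \|\eps\log X-H\|\le K\delta,
\end{equation}
and
\begin{equation}\label{eq4}
d_T\Bigl(X,\ \bigoplus_lX_l\Bigr)\le e^{-\gamma/\eps}.
\end{equation}
\end{theorem}
\begin{proof}
We first prove that
\begin{equation}\label{eq5}
\eps^Ke^{s_l/\eps}I\le X_l\le\eps^{-K}e^{s_l/\eps}I.
\end{equation}
By Lemma \ref{lem4}(ii) we have $\rho(\Phi_{s_l,l})\le1$, so Lemma \ref{lem5} gives the upper bound. For $l=0$ the lower bound follows from $X_0\ge Q_0$.

Let $l\ge1$, and let $W\ne0$ be a subspace of $W_l$ invariant under the $A_{i,l}$. We claim that $\rho(\Phi_{s_l,l}|_W)\ge1$. Otherwise $\rho(\Phi_{s,l}|_W)\le1$ for some $s\in[s_{l-1},s_l)$. By Lemma \ref{lem4}(ii), the invariant subspace $V_{s_{l-1}}\oplus W$ would then lie in $V_s=V_{s_{l-1}}$, which is impossible.

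Lemma \ref{lem4}(iii) now shows that
\[
g(t)=\sup\{\lambda_1(G):\ 0<G\le I,\ (1+t)\Phi_{s_l,l}(G)\ge G\}
\]
is positive for every $t>0$. The function $g$ is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function on a half-line is bounded by a power near infinity \cite[Proposition 2.6.1]{BCR}. Applied to $1/g(1/x)$, this gives $g(t)>t^K$ for small $t$. So we may choose $G$ with
\[
\eps^KI\le G\le I,\qquad (1+\eps)\Phi_{s_l,l}(G)\ge G.
\]
For $Y=e^{s_l/\eps-1/\cmin}G$ we have
\[
Y^{p_i}\ge\|Y\|^{-c_i\eps}Y\ge e^{-s_lc_i}(1+\eps)Y.
\]
Thus $F_l(Y)\ge(1+\eps)\Phi_{s_l,l}(Y)\ge Y$, and $X_l\ge Y$ by Lemma \ref{lem2}. This proves (\ref{eq5}).

Next let $Y=\bigoplus_lX_l$ and $B_i=Y^{p_i/2}A_iY^{-1/2}$, so that
\begin{equation}\label{eq6}
Y^{-1/2}F(Y)Y^{-1/2}=Y^{-1/2}QY^{-1/2}+\sum_iB_i^*B_i.
\end{equation}
If the off-diagonal blocks of $Q$ and of the $B_i$ are deleted, the right-hand side becomes $I$. In particular, the diagonal blocks of $B_i$ are contractions.

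The $B_i$ are block upper triangular. By (\ref{eq5}), for $k<l$ the $(k,l)$ blocks of $B_i$ and of $Y^{-1/2}QY^{-1/2}$ have norm at most $C\eps^{-K}e^{-(s_l-s_k)/(2\eps)}$. Hence (\ref{eq6}) equals $I+O(e^{-2\gamma/\eps})$ for some $\gamma>0$, and Lemma \ref{lem2} gives (\ref{eq4}).

The first part of (\ref{eq3}) follows from (\ref{eq4}) and (\ref{eq5}). The second part follows from the first by Lemma \ref{lem1}(i).
\end{proof}

The next proof uses o-minimality, which was applied to limits of discounted games in \cite{BGV}.

\begin{theorem}\label{thm2}
Let $h_j=\lambda_j(H)$. There are real numbers $\nu_1,\dots,\nu_n$ for which (\ref{eq2}) holds. The $h_j$ and $\nu_j$ do not depend on $Q$, and they are unchanged by a simultaneous similarity of the $A_i$.
\end{theorem}
\begin{proof}
The numbers $y_j=\log\lambda_j(X)$ are characterized by the conditions that $y_1\le\dots\le y_n$ and that, for some unitary $U$,
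\[
U\diag(e^{y_j})U^*=Q+\sum_iA_i^*U\diag(e^{p_iy_j})U^*A_i.
\]
So the function $\eps\mapsto(y_j-h_j/\eps)/\log(1/\delta)$ is definable in the real field with exponentiation. This structure is o-minimal \cite{Wil}, and hence every definable function is monotone on some interval $(0,\eps_0)$ \cite[Chapter 3]{vdD}. The function is also bounded, by (\ref{eq3}) and $\log\delta\sim\log\eps$. It therefore has a finite limit $\nu_j$. The last assertion follows from Lemma \ref{lem3}(ii).
\end{proof}

We now decide when no correction to $e^{H/\eps}$ is needed. The $A_i$ are called irreducible if their only invariant subspaces are $0$ and $\mathbb C^n$. In that case $\rho(\Phi_s)$ is a simple eigenvalue of $\Phi_s$ and of its adjoint, with positive definite eigenvectors \cite{EH}.

\begin{theorem}\label{thm3}
\begin{enumerate}
\item[(i)] $X\asymp e^{H/\eps}$ if and only if $\rho(\Phi_{0,0})<1$ (when $W_0\ne0$) and each $\Phi_{s_l,l}$ with $l\ge1$ has a positive definite fixed point.
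\item[(ii)] Suppose that the $A_i$ are irreducible and $\rho(\Phi_0)>1$. Let $\rho(\Phi_s)=1$, and let $P>0$ satisfy $\sum_ie^{-sc_i}A_iPA_i^*=P$. Then $e^{-s/\eps}X$ converges to the unique $G>0$ such that
\begin{equation}\label{eq7}
\Phi_s(G)=G,\qquad\sum_{i=1}^mc_ie^{-sc_i}\tr\bigl(PA_i^*(G\log G)A_i\bigr)=0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By (\ref{eq4}) it suffices to treat one block. The matrix $G_\eps=e^{-s_l/\eps}X_l$ satisfies
\begin{equation}\label{eq8}
G_\eps=e^{-s_l/\eps}Q_l+\sum_ie^{-s_lc_i}A_{i,l}^*G_\eps^{p_i}A_{i,l}.
\end{equation}
If $G_\eps\asymp I$, every limit point $G$ is positive definite. It satisfies $G=\Phi_{s_l,l}(G)$ if $l\ge1$, and $G=Q_0+\Phi_{0,0}(G)$ if $l=0$. The latter equation has a positive definite solution exactly when $\rho(\Phi_{0,0})<1$.

Conversely, let $G>0$ solve the relevant equation and put $Y=e^{s_l/\eps}G$. Since $G^{p_i}=G+O(\eps)$, we have $d_T(F_l(Y),Y)=O(\eps)$. So $X_l\asymp Y$ by Lemma \ref{lem2}.

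(ii) Here $H=sI$, and $G_\eps\asymp I$ by (i). Hence $G_\eps^{p_i}=G_\eps-c_i\eps G_\eps\log G_\eps+O(\eps^2)$. Multiply (\ref{eq8}) by $P$, take traces and divide by $\eps$. This shows that every limit point of $G_\eps$ satisfies (\ref{eq7}).

The first condition in (\ref{eq7}) determines $G$ up to a factor $t>0$. Replacing $G$ by $tG$ changes the sum $\sigma$ in the second condition to $t(\sigma+\beta\log t)$, with $\beta>0$. So exactly one factor is admissible.
\end{proof}

\section{The eigenvalues of subexponential growth}
In this section the block $X_0$ is compared with the solution of a linear equation. Note that when $\rho(\Phi_0)\le1$, the matrix $R_0(\delta)$ of Lemma \ref{lem5} is the solution of
\[
R-\frac1{1+\delta}\sum_{i=1}^mA_i^*RA_i=I.
\]

\begin{theorem}\label{thm4}
If $\rho(\Phi_0)\le1$, then $X\asymp R_0(\delta)$. For arbitrary coefficients, if $h_j=0$, then $\nu_j$ is a nonnegative integer and $\lambda_j(X)\asymp\delta^{-\nu_j}$.
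\end{theorem}
\begin{proof}
Let $\rho(\Phi_0)\le1$. Lemma \ref{lem5} gives $X\le CR_0(\cmin\delta)$ and $\|X\|\le\eps^{-K}$. The second bound implies $X^{p_i}\ge e^{-Kc_i\delta}X$. After enlarging $K$ we obtain $X\ge Q+(1+K\delta)^{-1}\Phi_0(X)$, and hence $X\ge\lambda_1(Q)R_0(K\delta)$. As $R_0$ is decreasing, the first assertion will follow from
\begin{equation}\label{eq9}
R_0(t)\le CR_0(2t)\qquad\text{for small }t>0.
\end{equation}
Let $\chi$ be as in the proof of Lemma \ref{lem5}, with $s=0$. For each vector $v$, the function $\pi(t)=\chi(t)\,v^*R_0(t)v$ is a polynomial of degree at most $n^2$. By scaling and the equivalence of norms on such polynomials, $|\pi(t)|\le C\max_{[2t,3t]}|\pi|$ with $C$ depending only on $n$. Also $\max_{[2t,3t]}|\chi|\le C|\chi(t)|$ for small $t$. Therefore
\[
|\chi(t)|\,v^*R_0(t)v\le C|\chi(t)|\,v^*R_0(2t)v
\]
with $C$ independent of $v$. This proves (\ref{eq9}).

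The $k$th elementary symmetric function of the eigenvalues of $R_0(t)$ is rational in $t$, and it is comparable with the product of the $k$ largest eigenvalues. Thus each eigenvalue is comparable with an integer power of $1/t$. The power is nonnegative because $R_0(t)\ge I$.

For arbitrary coefficients, (\ref{eq4}) and (\ref{eq5}) show that the eigenvalues of $X$ with $h_j=0$ are comparable with those of $X_0$, to which the above applies.
\end{proof}

\section{The eigenvalues of exponential growth}
When $h_j>0$, the exponents need not be those of a linear equation. The next theorem obtains them from a nonlinear equation that does not contain $\eps$. Throughout this section $c_1=1$, which can be arranged by rescaling $\eps$.

\begin{theorem}\label{thm5}
Let $\Lambda=\diag(\Lambda_1,\dots,\Lambda_n)$ be real, and let $N,L_2,\dots,L_m$ satisfy
\[
[\Lambda,N]=-2N,\qquad[\Lambda,L_i]=-L_i.
\]
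Suppose that there is an invertible matrix $U$, with $U_{jk}=0$ whenever $\Lambda_j>\Lambda_k$, such that $Z=UU^*$ satisfies
\begin{equation}\label{eq10}
N^*Z+ZN+\sum_{i=2}^mL_i^*ZL_i=U\Lambda U^*.
\end{equation}
If $s>0$, $A_1=e^{s/2}(I+N)$ and $A_i=e^{sc_i/2}L_i$ for $i\ge2$, then
\[
X\asymp e^{s/\eps}\delta^{-\Lambda}.
\]
\end{theorem}
\begin{proof}
Let $t\in(0,1)$ be the root of $t=\eps\log(1/t)$. Then $t\sim\delta$, $t^2=o(\eps)$ and $t^\eps=e^{-t}$. Put
\[
D=t^{-\Lambda/2},\qquad T=D^{-1}U^*D,\qquad Y=e^{s/\eps}DZD=e^{s/\eps}T^*D^2T.
\]
The entries of $T$ are $T_{kj}=t^{(\Lambda_k-\Lambda_j)/2}\,\overline{U_{jk}}$, so $T$ is bounded as $\eps\to0$. The matrix $U^{-1}$ satisfies the same vanishing condition as $U$, so $T^{-1}$ is bounded too. By Lemma \ref{lem3}(i), $Y^{p_i}$ lies within distance $O(\eps)$ of
\[
e^{sp_i/\eps}\,T^*D^{2p_i}T=e^{s/\eps}e^{-sc_i}DZ_iD,
\]
where
\[
Z_i=Ue^{-c_it\Lambda}U^*=Z-c_it\,U\Lambda U^*+O(t^2).
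\]
The commutation relations give $DN=tND$ and $DL_i=t^{1/2}L_iD$. Hence $F(Y)$ lies within distance $O(\eps)$ of
\[
e^{s/\eps}D\Bigl[e^{-s/\eps}D^{-1}QD^{-1}+(I+tN)^*Z_1(I+tN)+t\sum_{i\ge2}L_i^*Z_iL_i\Bigr]D.
\]
The first term in the bracket is exponentially small. In the remaining terms, the coefficient of $t$ vanishes by (\ref{eq10}). So the bracket equals $Z+O(t^2)$, and $d_T(F(Y),Y)=O(\eps)$. Lemma \ref{lem2} gives $X\asymp Y\asymp e^{s/\eps}D^2$, and the theorem follows from $t\sim\delta$.
\end{proof}

\subsection{The case $m=1$}
For $\mu\in\mathbb C$ and an integer $b\ge1$, define the $b\times b$ matrix
\[
\Delta(\mu,b)=\begin{cases}
I,&|\mu|<1,\\[2pt]
\diag(\delta^{-1},\delta^{-3},\dots,\delta^{-(2b-1)}),&|\mu|=1,\\[2pt]
|\mu|^{2/\eps}\diag(\delta^{b-1},\delta^{b-3},\dots,\delta^{-(b-1)}),&|\mu|>1.
\end{cases}
\]

\begin{theorem}\label{thm6}
Let $X-A^*X^{1-\eps}A=Q$. Suppose that $T^{-1}AT$ is the direct sum of upper triangular Jordan blocks with eigenvalues $\mu_\alpha$ and orders $b_\alpha$. Then
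\[
T^*XT\asymp\bigoplus_\alpha\Delta(\mu_\alpha,b_\alpha).
\]
In particular, the ordered eigenvalues of $X$ are comparable with the ordered diagonal entries of this direct sum.
\end{theorem}
\begin{proof}
By Lemma \ref{lem3}(ii) we may assume that $T=Q=I$. The equation then splits, so we may assume that $A$ is one Jordan block, with eigenvalue $\mu$ and order $b$.

If $|\mu|<1$, then $R_0(\delta)$ has a positive definite limit, and Theorem \ref{thm4} gives $X\asymp I$.

If $|\mu|=1$, write $A=\mu(I+N)$ and put $D=\diag(t^{-1/2},t^{-3/2},\dots,t^{-(2b-1)/2})$. Since $DN=tND$,
\[
D^{-1}R_0(t)D^{-1}=t\sum_{k\ge0}(1+t)^{-k}(I+tN^*)^k\diag(1,t^2,\dots,t^{2b-2})(I+tN)^k.
\]
For $t\le1$ the $k$th term of the sum has norm at most $C(1+kt)^{2b}e^{-kt/2}$. By dominated convergence, the right-hand side tends to
\[
\int_0^\infty e^{-x}e^{xN^*}e_1e_1^*e^{xN}\,dx\qquad\text{as }t\to0.
\]
This matrix is positive definite, because the entries of $e_1^*e^{xN}$ are nonzero multiples of $1,x,\dots,x^{b-1}$. Theorem \ref{thm4} now gives $X\asymp\Delta(\mu,b)$.

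If $|\mu|>1$, we use the standard $b$-dimensional representation of $\mathfrak{sl}_2$:
\begin{equation}\label{eq11}
\Lambda=\diag(1-b,3-b,\dots,b-1),\qquad S=\sum_{j=1}^{b-1}\sqrt{j(b-j)}\,e_je_{j+1}^*.
\end{equation}
These matrices satisfy $[\Lambda,S]=-2S$, $[S^*,S]=\Lambda$ and $[S^*,\Lambda]=-2S^*$. With $N=S/2$ and $U=e^S$ we obtain
\[
U^*N(U^*)^{-1}=\tfrac12(S+\Lambda-S^*).
\]
Adding the adjoint gives $\Lambda$. Multiplying the resulting identity by $U$ on the left and $U^*$ on the right gives (\ref{eq10}).

Now $A$ is diagonally similar to $\mu(I+N)$, and the argument of $\mu$ does not affect the equation. Theorem \ref{thm5} with $s=2\log|\mu|$ and Lemma \ref{lem3}(ii) complete the proof.
\end{proof}

\begin{rem}
The growth of the eigenvalues of $X$ thus determines the modulus and the order of every Jordan block of $A$ with $|\mu|\ge1$. A single block with $|\mu|>1$ and $b\ge2$ shows that the error $O(\delta)$ in (\ref{eq3}) cannot be improved. Moreover, comparing the definition of $H$ with \cite[Theorem 3.8]{Nay} gives
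\[
\lim_{\eps\to0^+}X^{\eps/2}=f\Bigl(\lim_{k\to\infty}\bigl((A^k)^*A^k\bigr)^{1/2k}\Bigr),\qquad f(x)=\max\{1,x\}.
\]
\end{rem}

\subsection{The case $m=2$}
\begin{theorem}\label{thm7}
Let $m=2$ and $p_1=p_2=1-\eps$.
\begin{enumerate}
\item[(i)] Let $n=3$, $L=e_1e_2^*+e_2e_3^*$, $\mu>1$, $a\ge0$ and $\theta=(1+2a^2)^{-1/2}$. If $A_1=\mu(I+aL^2)$ and $A_2=\mu L$, then
\[
X\asymp\mu^{2/\eps}\diag\bigl(\delta^{1-\theta},\ \delta^{-\theta},\ \delta^{-1-\theta}\bigr).
\]
\item[(ii)] For every real $\nu$ there are an order $n$ and commuting real matrices $A_1$, $A_2$ for which some eigenvalue of $X$ is comparable with $4^{1/\eps}\delta^{-\nu}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\Lambda=\diag(\theta-1,\theta,\theta+1)$, $N=aL^2$ and $L_2=L$. The commutation relations of Theorem \ref{thm5} hold. Let
\[
U=\begin{pmatrix}
\sqrt{\frac{1+\theta}{2}}&0&\sqrt{\frac{1-\theta}{2}}\\[3pt]
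0&\frac1{\sqrt\theta}&0\\[3pt]
0&0&\frac1{\theta\sqrt{1+\theta}}
\end{pmatrix}.
\]
Using $2a^2\theta^2=1-\theta^2$, we find
\[
Z=\begin{pmatrix}
1&0&\frac a{1+\theta}\\[3pt]
0&\frac1\theta&0\\[3pt]
\frac a{1+\theta}&0&\frac1{\theta^2(1+\theta)}
\end{pmatrix},\qquad
U\Lambda U^*=\begin{pmatrix}0&0&a\\0&1&0\\a&0&\theta^{-2}\end{pmatrix},
\]
and
\[
N^*Z+ZN+L^*ZL=\begin{pmatrix}0&0&a\\0&1&0\\a&0&\frac{2a^2}{1+\theta}+\frac1\theta\end{pmatrix}.
\]
Since $\frac{2a^2}{1+\theta}+\frac1\theta=\frac{1-\theta}{\theta^2}+\frac1\theta=\theta^{-2}$, Eq.~(\ref{eq10}) holds. Apply Theorem \ref{thm5} with $s=2\log\mu$.

(ii) Write $\nu=\theta+j$ with $\theta\in(0,1]$ and $j$ an integer, and choose an integer $b\ge\max\{1,|j|\}$. Let $\Lambda,N,L,U$ be the matrices of (i) for this $\theta$. Let $\Lambda'$ and $S$ be the matrices in (\ref{eq11}), and put $N'=S/2$ and $U'=e^S$. Then
\[
\Lambda\otimes I+I\otimes\Lambda',\qquad N\otimes I+I\otimes N',\qquad L\otimes I,\qquad U\otimes U'
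\]
satisfy the hypotheses of Theorem \ref{thm5}. Indeed, the commutation relations and the vanishing condition are inherited from the factors, and both sides of (\ref{eq10}) equal
\[
U\Lambda U^*\otimes U'U'^*+UU^*\otimes U'\Lambda'U'^*.
\]
The diagonal entries of $\Lambda\otimes I+I\otimes\Lambda'$ include $\theta+k$ for every integer $k$ with $|k|\le b$. Take $s=\log4$. The resulting matrices $A_1$ and $A_2$ are real and commute.
\end{proof}

\section{Examples}
The following examples are worked out exactly. In each of them $Q=I$.

\begin{example}
Consider the scalar equation $x=1+x^{1-\eps}+x^{1-2\eps}$. The condition $\rho(\Phi_s)=1$ reads $e^{-s}+e^{-2s}=1$, and (\ref{eq7}) gives $G=1$. By Theorem \ref{thm3},
\[
x\sim\Bigl(\frac{1+\sqrt5}{2}\Bigr)^{1/\eps}.
\]
For $x=1+2x^{1-\eps}$, which has the same coefficients, we get $x\sim2^{1/\eps}$. Thus the rate depends on the direction in which $(p_1,p_2)$ approaches $(1,1)$.
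\end{example}

\begin{example}
Let $p_1=p_2=1-\eps$ and
\[
A_1=\begin{pmatrix}2&0&2\\0&2&0\\0&0&2\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&2&0\\0&0&2\\0&0&0\end{pmatrix}.
\]
This is Theorem \ref{thm7}(i) with $\mu=2$ and $a=1$. The eigenvalues of $4^{-1/\eps}X$ are comparable with
\[
\delta^{\,1-1/\sqrt3},\qquad\delta^{-1/\sqrt3},\qquad\delta^{-1-1/\sqrt3}.
\]
So integer data can give irrational exponents. If both coefficients are divided by $2$, then $\rho(\Phi_0)=1$ and all the exponents become integers, by Theorem \ref{thm4}.
\end{example}

\begin{example}
Let $p_1=p_2=p=1-\eps$ and
\[
A_1=\begin{pmatrix}2&1&0\\0&2&0\\0&0&2\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&0&1\\0&0&0\\0&0&0\end{pmatrix}.
\]
Then $X=Y\oplus x$, where $Y$ solves the one-term equation for the leading $2\times2$ block of $A_1$, and
\[
x=1+4x^p+(Y^p)_{11}.
\]
By Theorem \ref{thm6} and Lemma \ref{lem1}(i), $(Y^p)_{11}\asymp4^{1/\eps}\delta$. Writing $x=4^{1/\eps}y$, we obtain $y(1-y^{-\eps})\asymp\delta$. This forces $y>1$ and $\eps\log y\to0$. Hence $y\log y\asymp\log(1/\eps)$, that is,
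\[
x\asymp4^{1/\eps}\,\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
Therefore, for $m\ge2$, the factor $\delta^{o(1)}$ in (\ref{eq2}) cannot in general be replaced by a bounded factor, nor by one comparable with a power of $\log(1/\eps)$.
\end{example}

\end{document}
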